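# The Dyadic Bayesian Bootstrap as a Posterior in the Full Aldous–Hoover Model

Claude

*Autonomous unpublished manuscript*

**Abstract.** Counterfactuals in trade and spatial economics rest on parameters estimated from bilateral data. Sanders (2025) measures their uncertainty with a bootstrap that weights each pair by a product of exponential draws. He shows that it is a posterior under two idealizations: there are no pair-level shocks, and the precision of a Dirichlet process prior is sent to zero. I remove both. For any prior on the link function, any precision, any number of units $n$ and any dataset, I bound the distance between the posterior and bootstrap distributions of a bounded moment in terms of two Bayes factors. The bound is sharp up to a constant, and for gravity-type priors it has the optimal order $1/n$. It implies a Bernstein–von Mises theorem for exchangeable arrays that requires no smoothness in the latent variables. For the infinite relational model, agreement with the bootstrap has a threshold at Hölder smoothness $1/3$, and adding an intercept removes the threshold.

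## 1 Introduction

A trade elasticity is typically estimated from flows among a few dozen countries, and any two flows that share a country may be dependent. Sanders (2025) proposes a simple way to report the resulting uncertainty: give each country an exponential weight, give each flow the product of two weights, and re-estimate. His main theorem identifies the result as a limiting posterior. The question is then which Bayesians can adopt the reported distribution as their own.

That theorem has two restrictions. First, each observation must be a deterministic function of two unit-level latent variables. The representation of Aldous (1981) and Hoover (1979) also contains a pair-level shock, as does any gravity regression with an error term. Second, the theorem describes only the limit of vanishing prior precision, with no error bound. The first restriction cannot simply be deleted. A researcher who is sure that links are independent fair coin flips puts posterior probability one on a link frequency of $1/2$, whatever the precision.

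The main contribution of this paper is a finite-sample Bayesian interpretation that allows pair-level shocks and a fixed precision $\alpha$, while leaving the prior on the link function arbitrary. For any moment with values in $[0,1]$, the Wasserstein distance between the posterior and the bootstrap is at most

$$
\frac1n\left(2\alpha+3+\sqrt{6+2\log B_{\rm int}+\frac8n\log B_{\rm unit}}\right).
$$

Here $B_{\rm int}$ and $B_{\rm unit}$ are the Bayes factors for adding an intercept and for adding unit effects to the researcher's model. Standard errors in non-degenerate dyadic data have order $n^{-1/2}$. A researcher can therefore disagree with the bootstrap on that scale only if the data reject her own model at odds that are exponentially large in $n$.

The bound has three consequences. First, suppose the prior contains an intercept and unit effects, and the units have distinct observed attributes. Then the distance is $O(1/n)$ uniformly over datasets, and this order is optimal. Second, with only an intercept and a support condition, the distance is $o(n^{-1/2})$ under the true distribution. For discrete data, one fixed prior then satisfies the Bernstein–von Mises theorem at every Aldous–Hoover kernel, however irregular. Third, the intercept cannot be dropped. I find the worst-case distance for the infinite relational model of Kemp et al. (2006) up to logarithms. Below smoothness $1/3$, its credible intervals can have coverage tending to zero.

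The paper relates to three literatures. The first compares bootstraps with posteriors (Rubin, 1981; Lo, 1987; Ray and van der Vaart, 2021; Andrews and Shapiro, 2026). For dyadic data, Sanders (2025) is the only such comparison I know. The second studies the sampling properties of product weights and related schemes (Janssen, 1994; Graham, 2020; Davezies et al., 2021; Menzel, 2021). The third proves semiparametric Bernstein–von Mises theorems (Castillo and Rousseau, 2015; Ray and van der Vaart, 2020; Yiu et al., 2023; Rosa, 2026). Section 7 says what I borrow from these.

Section 2 recalls the method. Sections 3 and 4 give the finite-sample and asymptotic results. Section 5 treats polyadic data, Section 6 the infinite relational model, and Section 8 concludes. The Appendix contains the proofs.

## 2 Setting and Method

### 2.1 Data and Estimand

There are $n\ge2$ units, and the data are $X=\{X_{k\ell}\}_{k\ne\ell}$, with entries in a Borel set $\mathcal X\subseteq\mathbb R^d$. Let $\mathbb P_n$ be the empirical distribution of the entries and $\mathbb P_X$ the population distribution of one entry. The estimator is $\hat\theta=T(\mathbb P_n)$ and the estimand is $\theta=T(\mathbb P_X)$. A counterfactual prediction is a known function of $X$ and $\theta$. I write $\mathbb Pf=\int f\,d\mathbb P$.

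**Example** (Trading relationships). Let $X_{k\ell}=X_{\ell k}\in\{0,1\}$ record whether countries $k$ and $\ell$ trade, and let $f(x)=x$. Then $\theta=\mathbb P_Xf$ is the probability that two countries trade. △

### 2.2 The Bootstrap

One draw of the procedure in Sanders (2025) samples $V_1,\dots,V_n\overset{\rm iid}\sim\mathrm{Exp}(1)$ and returns

$$
\hat\theta^*=T(\mathbb P_n^*),\qquad \mathbb P_n^*=\frac{\sum_{k\ne\ell}V_kV_\ell\,\delta_{X_{k\ell}}}{\sum_{k\ne\ell}V_kV_\ell}.
$$

## 3 Theory— Finite-Sample Bayesian Results

### 3.1 Model

A *kernel* $\kappa$ assigns to each pair $(c,c')$ of points in a Polish space a distribution $\kappa(c,c')$ on $\mathcal X^2$. Swapping $c$ and $c'$ must swap the two coordinates.

**Assumption 1** (Model). *Given $(\kappa,\mathbb P_C)$, the latent variables $C=(C_1,\dots,C_n)$ are i.i.d. from $\mathbb P_C$. Given these as well, the pairs $(X_{k\ell},X_{\ell k})$, $k<\ell$, are independent with distributions $\kappa(C_k,C_\ell)$.*

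Thus $\mathbb P_X$ is the distribution of $X_{12}$ given $(\kappa,\mathbb P_C)$. By the Aldous–Hoover theorem, the distribution of every infinite jointly exchangeable array is a mixture of distributions of this form. Sanders (2025) treats the case in which every $\kappa(c,c')$ is a point mass. Ties among the $C_k$ are allowed here and need not be visible in the data.

### 3.2 Prior and Bayesian Interpretation

**Assumption 2** (Prior). *The parameters $\kappa$ and $\mathbb P_C$ are independent. The prior $\pi$ of $\kappa$ is any distribution on a jointly measurable, standard Borel family of kernels. The prior of $\mathbb P_C$ is a Dirichlet process $DP(Q,\alpha)$ with center measure $Q$ and precision $\alpha>0$.*

Let $M$ be the prior predictive distribution of $X$. Posteriors are defined only up to $M$-null sets, and "every dataset" is meant in this sense. For discrete data it covers each dataset that has positive prior probability.

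For a distribution $\nu$ on $\mathcal X^2$ and a bounded function $g$ on $\mathcal X$, define the tilted distribution

$$
\nu^g(dx,dx')\propto\exp\{(g(x)+g(x'))/2\}\,\nu(dx,dx').
$$

**Definition 1** (Bayes factors). Fix a measurable $f:\mathcal X\to[0,1]$. Enlarge the model by drawing pair $(k,\ell)$ from $\kappa(C_k,C_\ell)^{t_{k\ell}f}$, with $\{t_{k\ell}\}$ independent of the other parameters. The density of the enlarged predictive distribution with respect to $M$ is denoted by

- $B_{\rm int}(X)$ when $t_{k\ell}=\tau$, with $\tau\sim N(0,8/n^2)$;
- $B_{\rm unit}(X)$ when $t_{k\ell}=\tau_k+\tau_\ell$, with $\tau_k\overset{\rm iid}\sim N(0,2/n)$.

**Example** (Trading relationships). The tilt adds $t_{k\ell}$ to the log odds that $k$ and $\ell$ trade. The two enlargements add a constant and a set of country effects to a logit model. △

**Theorem 1** (Finite-sample Bayesian interpretation). *Under Assumptions 1 and 2, there is a coupling of a posterior draw $\mathbb P_X$ and a bootstrap draw $\mathbb P_n^*$ such that, for every measurable $f:\mathcal X\to[0,1]$ and every dataset,*

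$$
d_f(X):=\mathbb E\big[(\mathbb P_Xf-\mathbb P_n^*f)^2\mid X\big]^{1/2}\le\frac{2\alpha+3+\sqrt{\mathcal B}}{n},
$$

*where $\mathcal B=6+2\log B_{\rm int}+\frac8n\log B_{\rm unit}$ is always positive.*

The proof uses the same exponential draws for the bootstrap and for the posterior of $\mathbb P_C$. Up to a term of order $(1+\alpha)/n$, the two draws then differ by a weighted sum of model residuals. Only the grand total and the unit totals of these residuals can make this sum large. Those totals are the scores for an intercept and for unit effects, so the Bayes factors control them.

If an interval has bootstrap probability $p$ for $\mathbb P_n^*f$, widening it by $t$ on each side gives posterior probability at least $p-d_f^2/t^2$. The coupling does not depend on $f$. Hence, if $T(\mathbb P)=\chi(\mathbb Pf_1,\dots,\mathbb Pf_r)$ and $\chi$ is $\Lambda$-Lipschitz, the root mean square distance between $\theta$ and $\hat\theta^*$ is at most $\Lambda(\sum_id_{f_i}^2)^{1/2}$. Since $X$ is held fixed, the bound also passes to counterfactual predictions that are Lipschitz in $\theta$.

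#### 3.2.1 Special Case: No Pair-Level Shocks

Tilting leaves a point mass unchanged. Without shocks, therefore, $B_{\rm int}=B_{\rm unit}=1$ and $d_f\le(2\alpha+6)/n$ for every $\pi$. Sanders (2025) additionally lets tied units produce no observation, and conditions the estimand on the absence of a tie. Under that convention, the same coupling recovers his limit with a rate in total variation.

**Corollary 1** (No shocks). *Let $X_{k\ell}=h(C_k,C_\ell)$ be observed exactly when $C_k\ne C_\ell$, and let $\mathbb P_X^{\ne}$ be the distribution of $h(C_1,C_2)$ given $(h,\mathbb P_C)$ and $C_1\ne C_2$. If all pairs are observed and $n\ge3$, then*
$$
\mathbb E\big[\|\mathbb P_X^{\ne}-\mathbb P_n^*\|_{\rm TV}\mid X\big]\le10\alpha/n.
$$

#### 3.2.2 Special Case: Gravity Priors

A model gains little from effects that it already contains. To make this precise, let $g$ be a random element of a separable Banach space of bounded functions on $\mathcal X$. Call $g$ *$L$-flat in direction $f$* if

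$$
\Pr(g+tf\in\cdot)\le e^{L|t|}\Pr(g\in\cdot)\quad\text{for all }t\in\mathbb R.
$$

For example, $g=\zeta f$ with $\zeta$ standard Laplace is 1-flat.

One $g$ can serve many directions. Embed a compact $\mathcal X$ in a torus with real Fourier basis $\{\phi_j\}_{j\in\mathbb Z^d}$, and take

$$
g=\sum_j(1+|j|)^{-d-1}\zeta_j\phi_j,\qquad \zeta_j\text{ i.i.d. standard Laplace}.\tag{1}
$$

Shifting the coefficients shows that $g$ is flat in direction $f=\sum_jf_j\phi_j$ with $L=\sum_j(1+|j|)^{d+1}|f_j|$. This covers the restriction to $\mathcal X$ of any $C^\infty$ function, and so every $f$ when $\mathcal X$ is finite.

**Assumption 3** (Intercept). *We have $\kappa=\tilde\kappa^{g_0}$, where $\tilde\kappa$ is any random kernel, and $g_0$ is independent of $\tilde\kappa$ and $L$-flat in direction $f$.*

**Assumption 4** (Unit effects). *We have $C_k=(\tilde C_k,g_k)$, where under $Q$ the two components are independent and $g_k$ is $L$-flat in direction $f$. For some random kernel $\bar\kappa$,*
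$$
\tilde\kappa(C_k,C_\ell)=\bar\kappa(\tilde C_k,\tilde C_\ell)^{g_k+g_\ell}.
$$
*The observation $X_{k\ell}$ includes unit attributes $A(\tilde C_k)$ and $A(\tilde C_\ell)$.*

**Corollary 2** (Gravity priors). *Under Assumptions 1–4, for every dataset in which the $n$ attributes are distinct,*
$$
d_f(X)\le\frac{2\alpha+7+4L/\sqrt n}{n}.
$$

Distinctness is typical when the data include a price level or GDP. The prior on $\bar\kappa$ is unrestricted, so it may be dogmatic or badly misspecified.

#### 3.2.3 Average Behavior

Let the data have an arbitrary true distribution $M_0$, with expectation $\mathbb E_0$. Write $\rho_n=\mathrm{KL}(M_0\|M)$ for its Kullback–Leibler divergence from the prior predictive distribution.

**Corollary 3** (Average distance). *Under Assumptions 1 and 2, if $\rho_n<\infty$, then*
$$
(\mathbb E_0d_f^2)^{1/2}\le\frac{2\alpha+6+3\sqrt{\rho_n}}n.\tag{2}
$$
*If Assumption 3 also holds, then*
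$$
(\mathbb E_0d_f^2)^{1/2}\le\frac{2\alpha+6+3L/n+3\sqrt{\rho_n/n}}n.\tag{3}
$$

Taking $M_0=M$ shows that, whatever her prior $\pi$, a researcher expects the bootstrap to lie within $(2\alpha+6)/n$ of her posterior.

### 3.3 Sharpness

**Theorem 2** (Lower bounds).

1. *In the trading example, let $\pi$ be concentrated on the kernel under which every link has probability $1/2$. Then $d_f(X)\ge\sqrt{\mathcal B}/(14n)$ for every $n$, dataset and coupling.*
2. *Take any prior on $(\kappa,\mathbb P_C)$, Dirichlet or not, under which $X_{k\ell}$ includes real attributes $A(C_k)$ and $A(C_\ell)$. Let $f$ indicate that exactly one of the two attributes is positive. If $\lfloor n/2\rfloor$ of the observed attributes are positive, then*
$$
\mathbb E[\mathbb P_n^*f\mid X]-\mathbb E[\mathbb P_Xf\mid X]\ge\frac1{2n}.
$$

By the first statement, the dependence on both Bayes factors is sharp up to a constant. By the second, the order $1/n$ in Corollary 2 is optimal. Moreover, when the data include unit attributes and the estimand is the actual marginal distribution, no sequence of priors has the bootstrap as its limiting posterior at all datasets.

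## 4 Theory— Asymptotic Results

### 4.1 Sampling and Support

Now let the data follow Assumption 1 with a fixed kernel $\kappa_0$ and uniform latent variables $U_k$ on $[0,1]$. Write $\mathbb P_0$ for the true distribution of $X_{12}$. The bound (3) is $o(n^{-1/2})$ as soon as $\rho_n=o(n^2)$. Because the number of pairs has order $n^2$, a qualitative support condition is enough.

**Assumption 5** (Support). *For each $\varepsilon>0$ there is a joint distribution of $(U_1,C_1)$, with $U_1$ uniform, whose second marginal $\lambda$ has $\mathrm{KL}(\lambda\|Q)<\infty$. With $(U_2,C_2)$ an independent copy, it satisfies*
$$
\pi\big\{\kappa:\ \mathbb E\,\mathrm{KL}\big(\kappa_0(U_1,U_2)\,\|\,\kappa(C_1,C_2)\big)<\varepsilon\big\}>0.
$$

### 4.2 Bernstein–von Mises Theorem

**Assumption 6** (Estimating equations). *The set $\Theta\subset\mathbb R^r$ is compact, and $T(\mathbb P)$ is a measurable minimizer of $\|\mathbb P\psi_\vartheta\|$ over $\Theta$. The measurable functions $\psi_\vartheta:\mathcal X\to\mathbb R^r$ and their derivatives in $\vartheta$ are bounded, and are continuous in $\vartheta$ uniformly over $\mathcal X$. The map $\vartheta\mapsto\mathbb P_0\psi_\vartheta$ has a unique zero $\theta_0$. This zero is interior and the Jacobian $\dot\Psi$ there is invertible.*

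This covers identified OLS and PPML estimators with bounded data. Define

$$
a(u)=\tfrac12\mathbb E_0[\psi_{\theta_0}(X_{12})+\psi_{\theta_0}(X_{21})\mid U_1=u],\qquad
\Sigma=4\dot\Psi^{-1}\operatorname{Var}(a(U_1))(\dot\Psi^{-1})'.
$$

**Theorem 3** (Bernstein–von Mises without smoothness). *Fix a prior, and suppose Assumptions 1, 2, 5 and 6 hold. Suppose Assumption 3 holds in the direction of each coordinate of $\psi_{\theta_0}$. Then:*

1. *Under the coupling of Theorem 1, $\sqrt n(\theta-\hat\theta^*)\to0$ in probability.*
2. *The posterior distribution of $\sqrt n(\theta-\hat\theta)$ converges weakly in probability to $N(0,\Sigma)$, which is also the limit distribution of $\sqrt n(\hat\theta-\theta_0)$.*

Equal-tailed credible intervals thus have asymptotically exact coverage for every coordinate with $\Sigma_{jj}>0$.

A single prior can meet the conditions very broadly. Let $X_{k\ell}=(A_k,A_\ell,F_{k\ell})$, with attributes in a compact set $\mathcal A$ and flows in a compact set $\mathcal F$. Fix a reference probability measure $\nu$ on $\mathcal F$, and build the prior as follows.

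- Let $C_k=(A_k,j_k)\in\mathcal A\times\mathbb N$ and $Q=Q_A\otimes Q_{\mathbb N}$, where $Q_{\mathbb N}$ charges every type.
- For types $j\le j'$, give the two flows a $\nu^2$-density proportional to $\exp\eta_{jj'}$. The $\eta_{jj'}$ are independent, with full support among continuous functions on $\mathcal F^2$ (symmetric ones if $j=j'$).
- Tilt this kernel by an independent intercept of the form (1).

**Proposition 1** (One prior for all kernels). *This prior satisfies Assumption 5 whenever the true attributes are $A_k=A_0(U_k)$, their distribution has finite divergence from $Q_A$, and the true flow pairs have a bounded conditional $\nu^2$-density given $(U_k,U_\ell)$.*

If $\mathcal F$ is finite, $\nu$ is uniform and $\mathcal A$ is a single point, these conditions are automatic. Theorem 3 then holds for every $\kappa_0$ and every estimator satisfying Assumption 6.

## 5 Extension to Polyadic Data

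Let observations be indexed by tuples $\mathbf k$ of $P$ distinct units, where $2\le P\le n$. The full Aldous–Hoover model is

$$
X_{\mathbf k}=h\big(C_{k_1},\dots,C_{k_P},(D_{\{k_i:i\in I\}})_{I\subseteq\{1,\dots,P\},\,|I|\ge2}\big),
$$

with an independent uniform shock $D_A$ for each set $A$ of at least two units. The prior is as in Assumption 2, with $h$ in place of $\kappa$. The bootstrap weights are proportional to $V_{k_1}\cdots V_{k_P}$.

To define the Bayes factors, multiply the distribution of $X$ given $(h,C)$ by $\exp\{n^{2-P}\sum_{\mathbf k}t_{\mathbf k}f(X_{\mathbf k})\}$ and renormalize. For $B_{\rm int}$, use $t_{\mathbf k}=\tau\sim N(0,n^{-2})$. For $B_{\rm unit}$, use $t_{\mathbf k}=\sum_i\tau_{k_i}$ with $\tau_k\overset{\rm iid}\sim N(0,n^{-1})$.

**Proposition 2** (Polyadic data). *For a constant $K_P$ that depends only on $P$,*
$$
d_f(X)\le\frac{K_P}n\Big(1+\alpha+\sqrt{\log^+B_{\rm int}}+\sqrt{n^{-1}\log^+B_{\rm unit}}\Big).
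$$

Shocks are allowed at every level, so the result covers triadic moments built from noisy bilateral flows.

## 6 Application: The Infinite Relational Model

Return to the trading example. The infinite relational model draws $\mathbb P_C\sim DP(Q,\alpha)$ with $Q$ non-atomic. It then gives each unordered pair of atoms, equal or distinct, an independent link probability, which I take to be uniform on $[0,1]$. The kernel is specified only at the atoms, which is all that the proofs above require.

For $0<s<1$, let $\mathcal H_s$ be the set of symmetric functions $w:[0,1]^2\to[1/6,1/3]$ with $|w(u,v)-w(u',v)|\le|u-u'|^s$. The true link probabilities are $w(U_k,U_\ell)$, so $\theta_0=\iint w$. Let $\mathcal W_1$ be the Wasserstein-1 distance between the posterior of $\theta$ and the bootstrap distribution. Put $r_n=n^{-2s/(1+s)}$. Constants hidden in $\lesssim$ depend only on $\alpha$ and $s$.

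**Theorem 4** (Smoothness threshold). *For all large $n$:*

1. *Under the infinite relational model,*
$$
\frac{r_n}{\log n}\lesssim\sup_{w\in\mathcal H_s}\mathbb E_w\mathcal W_1\lesssim r_n\log n.
$$
*This is $o(n^{-1/2})$ if $s>1/3$. If $s<1/3$, there are $w_n\in\mathcal H_s$ along which the coverage of equal-tailed credible intervals of any fixed level tends to zero.*

2. *If one standard Laplace intercept is added to all the log odds, then for every $s\in(0,1)$,*
$$
\sup_{w\in\mathcal H_s}\mathbb E_w\mathcal W_1\lesssim\sqrt{\frac{r_n\log n}{n}}=o(n^{-1/2}).
$$

With $K$ clusters, the uniform priors act like a number of pseudo-observations of order $K^2$, which shift $\theta$ by order $K^2/n^2$. A rough $w$ drives $K$ above $n^{3/4}$, and the shift then exceeds the standard error. A free intercept lets the likelihood undo the shift.

## 7 Comparison with Related Results

The Dirichlet process decomposition behind the coupling is classical. Ray and van der Vaart (2021) use it for i.i.d. observations. Ray and van der Vaart (2020) place a Dirichlet process on *observed* covariates and remove bias by perturbing the prior in a least favorable direction. My intercept is that device. Flatness is a crude form of the change-of-measure condition in Castillo and Rousseau (2015), who also show that adaptive priors can bias linear functionals. Yiu et al. (2023) instead correct the posterior after sampling.

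These Bernstein–von Mises theorems are asymptotic and localize the posterior near the truth. Theorem 1 needs no truth, no localization and no identification of the latent variables. To my knowledge, its Bayes factor bound is new.

The argument that prior support makes $\rho_n$ small follows Barron (1998). The proof of Theorem 4 uses an information inequality in the style of Zhang (2006). The rate $r_n$ is the squared-error rate for estimating the link probabilities (Gao et al., 2015), which a posterior can attain (Gao et al., 2020). Theorem 4 shows that, up to logarithms, it is also the worst-case posterior bias of the link frequency.

Degenerate arrays, where $\Sigma=0$, raise a separate frequentist problem (Menzel, 2021; Hounyo et al., 2026; Le Minh, 2026). Theorem 1 remains true for them, but its error is no longer negligible relative to the standard error. I claim no coverage in that case.

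## 8 Conclusion

The Bayesian interpretation of the product-weight bootstrap extends to pair-level shocks and proper priors, with an error governed by two specification checks. The error is $O(1/n)$ for gravity priors and $o(n^{-1/2})$ for well-supported priors with an intercept. Two limitations remain. The moments must be bounded, and the constants are too conservative to be numerically useful with only a handful of units.

# Appendix

## A Proofs

### A.1 Proof of Theorem 1

Let $Y_{k\ell}=(f(X_{k\ell})+f(X_{\ell k}))/2$, and let $\mu(c,c')$ be the mean of $(f(x)+f(x'))/2$ under $\kappa(c,c')$. Then $\mu$ is symmetric and $\mathbb P_Xf=\iint\mu\,d\mathbb P_C\,d\mathbb P_C$. Put

$$
\mu_{k\ell}=\mu(C_k,C_\ell),\qquad e_{k\ell}=Y_{k\ell}-\mu_{k\ell},\qquad S_k=\sum_{\ell\ne k}e_{k\ell},\qquad S=\sum_{k<\ell}e_{k\ell}.
$$

**Constructing the coupling.** Given $(\kappa,C)$, the data are independent of $\mathbb P_C$. By conjugacy (Ferguson, 1973), $\mathbb P_C$ given $(\kappa,C,X)$ is a Dirichlet process with base measure $\alpha Q+\sum_k\delta_{C_k}$. With or without ties, it can be represented as

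$$
\mathbb P_C=(1-R)\sum_kW_k\delta_{C_k}+R\,\mathbb P',\qquad W_k=\frac{V_k}{\sum_\ell V_\ell}.\tag{4}
$$

Here $R\sim\mathrm{Beta}(\alpha,n)$, $\mathbb P'\sim DP(Q,\alpha)$ and $V$ are independent of each other and of $(\kappa,C,X)$. Draw $(\kappa,C)$ from its posterior, and use the same $V$ in (4) and in $\mathbb P_n^*$.

**Reducing to residuals.** Let $Z=\sum_kW_k^2$ and $\Delta=\sum_{k\ne\ell}W_kW_\ell e_{k\ell}$. Since $\mu\in[0,1]$, equation (4) gives $|\mathbb P_Xf-\sum_{k,\ell}W_kW_\ell\mu_{k\ell}|\le2R$. Since $(1-Z)\mathbb P_n^*f=\sum_{k\ne\ell}W_kW_\ell Y_{k\ell}$, we also have

$$
\mathbb P_n^*f-\sum_{k,\ell}W_kW_\ell\mu_{k\ell}=\Delta+\sum_kW_k^2(\mathbb P_n^*f-\mu_{kk}).
$$

The Beta and Dirichlet moments are

$$
\mathbb ER^2=\frac{\alpha(\alpha+1)}{(n+\alpha)(n+\alpha+1)}\le\frac{(\alpha+1/2)^2}{n^2},\qquad
\mathbb EZ^2=\frac{4(n+5)}{(n+1)(n+2)(n+3)}\le\frac4{n^2}.
$$

Therefore

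$$
|\mathbb P_n^*f-\mathbb P_Xf-\Delta|\le2R+Z,\qquad \|2R+Z\|_{L^2}\le\frac{2\alpha+3}n.\tag{5}
$$

**Computing the second moment.** With $\xi_k=V_k-1$,

$$
\Big(\sum_kV_k\Big)^2\Delta=2\Big(S+\sum_k\xi_kS_k+\sum_{k<\ell}\xi_k\xi_\ell e_{k\ell}\Big).\tag{6}
$$

The variables $1$, $\xi_k$ and $\xi_k\xi_\ell$ $(k<\ell)$ are orthonormal. The sum $\sum_kV_k$ is Gamma distributed and independent of $W$. Hence

$$
\mathbb E[\Delta^2\mid\kappa,C,X]=\frac{4\big(S^2+\sum_kS_k^2+\sum_{k<\ell}e_{k\ell}^2\big)}{n(n+1)(n+2)(n+3)}.\tag{7}
$$

**Bounding the residual totals.** Given $(\kappa,C)$, tilting pair $(k,\ell)$ by $tf$ has likelihood ratio $\exp(te_{k\ell})/\mathbb E[\exp(te_{k\ell})\mid\kappa,C]$. Because $Y_{k\ell}\in[0,1]$, Hoeffding's lemma shows that this is at least $\exp(te_{k\ell}-t^2/8)$. Multiply over pairs and use $\sum_{k<\ell}(\tau_k+\tau_\ell)^2\le2n\sum_k\tau_k^2$. The likelihood ratios of the two enlargements are then at least

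$$
\exp\Big(\tau S-\frac{n^2\tau^2}{16}\Big)\qquad\text{and}\qquad\prod_k\exp\Big(\tau_kS_k-\frac{n\tau_k^2}4\Big).
$$

Each Bayes factor is the posterior mean of its likelihood ratio, after integrating the added effects over their prior. For $\tau\sim N(0,v)$,

$$
\mathbb E\exp\{\tau x-\tau^2/(2v)\}=2^{-1/2}\exp(vx^2/4).
$$

Taking $v=8/n^2$ and $v=2/n$ gives

$$
B_{\rm int}\ge2^{-1/2}\,\mathbb E\big[e^{2S^2/n^2}\mid X\big],\qquad
B_{\rm unit}\ge2^{-n/2}\,\mathbb E\big[e^{\sum_kS_k^2/(2n)}\mid X\big].
$$

In particular $\mathcal B\ge6-5\log2>0$. By Jensen's inequality,

$$
\mathbb E[S^2\mid X]\le\frac{n^2}2\log B_{\rm int}+\frac{n^2}4\log2,\qquad
\mathbb E\Big[\sum_kS_k^2\Bigm|X\Big]\le2n\log B_{\rm unit}+n^2\log2.\tag{8}
$$

Insert (8) and $\sum_{k<\ell}e_{k\ell}^2\le n^2/2$ into (7). Since $2+5\log2<6$, we obtain $\mathbb E[\Delta^2\mid X]\le\mathcal B/n^2$. Combining this with (5) proves the theorem. ∎

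### A.2 Proof of Corollary 1

All pairs are observed, so the $C_k$ are distinct. By (4), the image under $h$ of the off-diagonal part of $\mathbb P_C\otimes\mathbb P_C$ equals $(1-R)^2(1-Z)\mathbb P_n^*$ plus a measure of mass at most $t=1-(1-R)^2$. After normalizing,

$$
\|\mathbb P_X^{\ne}-\mathbb P_n^*\|_{\rm TV}\le\frac{t}{(1-t)(1-Z)+t}\le\frac{2R}{1-Z}.
$$

Now $Z\le\max_kW_k$, and $1-W_1$ has density $(n-1)u^{n-2}$. For $n\ge3$ this yields

$$
\mathbb E\frac1{1-Z}\le2+n(n-1)\int_0^{1/2}u^{n-3}\,du\le5.
$$

Finally, $R$ is independent of $Z$ and $\mathbb ER\le\alpha/n$. ∎

### A.3 Proofs of Corollaries 2 and 3

**Intercept.** Under Assumption 3, the first enlargement replaces $g_0$ by $g_0+\tau f$. Given $\tau$, its predictive distribution is therefore at most $e^{L|\tau|}M$. Hence

$$
B_{\rm int}\le\mathbb Ee^{L|\tau|}\le2e^{4L^2/n^2}.\tag{9}
$$

**Unit effects.** By the Pólya urn scheme, the prior distribution of $C$ is at least $c_nQ^{\otimes n}$, where $c_n=\prod_{i=0}^{n-1}\alpha/(\alpha+i)$. It equals $c_nQ^{\otimes n}$ on tuples with distinct entries. So on the event of distinct attributes, the $g_k$ are a priori i.i.d. and independent of the $\tilde C_k$. The second enlargement replaces $g_k$ by $g_k+\tau_kf$ and leaves the attributes unchanged. On this event, it follows that

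$$
B_{\rm unit}\le\big(\mathbb Ee^{L|\tau_1|}\big)^n\le2^ne^{L^2}.
$$

With (9), this gives $\mathcal B\le13+12L^2/n$, which proves Corollary 2.

**Averaging.** Either Bayes factor $B$ satisfies $\int B\,dM=1$. By Jensen's inequality,

$$
\mathbb E_0\log B=\rho_n+\mathbb E_0\log\frac{B}{dM_0/dM}\le\rho_n.\tag{10}
$$

Theorem 1 and Minkowski's inequality give $n(\mathbb E_0d_f^2)^{1/2}\le2\alpha+3+(\mathbb E_0\mathcal B)^{1/2}$. Applying (10) to both factors gives $\mathbb E_0\mathcal B\le6+6\rho_n$, and hence (2). Using (9) for the first factor gives $\mathbb E_0\mathcal B\le8+8L^2/n^2+8\rho_n/n$, and hence (3). ∎

### A.4 Proof of Theorem 2

**Statement 1.** Here $\mathbb P_Xf=1/2$, $e_{k\ell}=\pm1/2$ and $\mathbb P_n^*f-1/2=\Delta/(1-Z)$. For $n\ge2$ the denominator in (7) is at most $15n^4/2$, so

$$
d_f^2\ge\frac2{15n^4}\Big(4S^2+4\sum_kS_k^2+\frac{n^2}4\Big).
$$

By Jensen's inequality, the likelihood ratio of a tilted pair is at most $\exp(te_{k\ell})$. Therefore $\log B_{\rm int}\le4S^2/n^2$ and $\log B_{\rm unit}\le\sum_kS_k^2/n$. Thus $\mathcal B\le6+8(S^2+\sum_kS_k^2)/n^2$, and $d_f^2\ge\mathcal B/(180n^2)$.

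**Statement 2.** With $p=\mathbb P_C(A>0)$, we have $\mathbb P_Xf=2p(1-p)\le1/2$ at every parameter value. By symmetry, each bootstrap weight has mean $1/(n(n-1))$. Hence

$$
\mathbb E[\mathbb P_n^*f\mid X]=\frac{2\lfloor n/2\rfloor\lceil n/2\rceil}{n(n-1)}\ge\frac12+\frac1{2n}.\qquad∎
$$

### A.5 Proof of Theorem 3

**Showing that $\rho_n=o(n^2)$.** Fix $\varepsilon$, and let $\mathcal K$ be the set of kernels in Assumption 5. Let $M'$ be the distribution of $X$ when $\kappa\sim\pi(\cdot\mid\mathcal K)$ and the $C_k$ are i.i.d. from $Q$. By Section A.3, $M\ge c_n\pi(\mathcal K)M'$.

Compare two joint distributions of $(\kappa,U,C,X)$. In both, $\kappa\sim\pi(\cdot\mid\mathcal K)$ is independent of the i.i.d. pairs $(U_k,C_k)$, and $U_k$ given $C_k$ is as in Assumption 5. In the first, $C_k\sim\lambda$ and the data come from $\kappa_0(U_k,U_\ell)$. In the second, $C_k\sim Q$ and the data come from $\kappa(C_k,C_\ell)$. The marginals of $X$ are $M_0$ and $M'$. The chain rule and the data processing inequality give

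$$
\rho_n\le\log\frac1{c_n\pi(\mathcal K)}+n\,\mathrm{KL}(\lambda\|Q)+\binom n2\varepsilon.
$$

Since $\log(1/c_n)=O(n\log n)$ and $\varepsilon$ is arbitrary, $\rho_n=o(n^2)$.

Tilts ignore additive constants, so Corollary 3 applies to any bounded function after an affine rescaling. With probabilities taken over both the data and the coupling,

$$
(\mathbb P_X-\mathbb P_n^*)g=o_p(1)\ \text{ for each bounded }g,\qquad
(\mathbb P_X-\mathbb P_n^*)\psi_{\theta_0}=o_p(n^{-1/2}).\tag{11}
$$

**Expanding the bootstrap.** For bounded $g$ with $\mathbb P_0g=0$, write

$$
\tfrac12\{g(X_{k\ell})+g(X_{\ell k})\}=a_g(U_k)+a_g(U_\ell)+\varepsilon_{k\ell},
$$

where $a_g(U_k)$ is the conditional mean of the left side given $U_k$. The $\varepsilon_{k\ell}$, $k<\ell$, are bounded, centered and uncorrelated, so $\sum_{k\ne\ell}V_kV_\ell\varepsilon_{k\ell}=O_p(n)$. The other terms contribute $2(\sum_\ell V_\ell)\sum_kV_ka_g(U_k)+O_p(n)$, and $\sum_{k\ne\ell}V_kV_\ell=n^2(1+o_p(1))$. Hence

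$$
\sqrt n\,\mathbb P_n^*g=\frac2{\sqrt n}\sum_kV_ka_g(U_k)+o_p(1).\tag{12}
$$

The same holds for $\mathbb P_n$ with $V_k\equiv1$.

**Linearizing $T$.** Let $\tilde{\mathbb P}$ be any of $\mathbb P_n$, $\mathbb P_n^*$ and $\mathbb P_X$. By (11) and (12), $\tilde{\mathbb P}g\to\mathbb P_0g$ in probability for each bounded $g$, and $\tilde{\mathbb P}\psi_{\theta_0}=O_p(n^{-1/2})$. Compactness and equicontinuity make the convergence of $\tilde{\mathbb P}\psi_\vartheta$ and its Jacobian uniform in $\vartheta$. So $T(\tilde{\mathbb P})\to\theta_0$ in probability.

With probability tending to one, $T(\tilde{\mathbb P})$ is interior and the Jacobian there is invertible. The first-order condition for minimizing $\|\tilde{\mathbb P}\psi_\vartheta\|^2$ then makes it an exact zero. A mean value expansion gives

$$
T(\tilde{\mathbb P})=\theta_0-\dot\Psi^{-1}\tilde{\mathbb P}\psi_{\theta_0}+o_p(n^{-1/2}).
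$$

Statement 1 now follows from (11). By (12),

$$
\sqrt n(\theta-\hat\theta)=-\frac{2\dot\Psi^{-1}}{\sqrt n}\sum_k(V_k-1)a(U_k)+o_p(1),\qquad
\sqrt n(\hat\theta-\theta_0)=-\frac{2\dot\Psi^{-1}}{\sqrt n}\sum_ka(U_k)+o_p(1).
$$

The second leading term tends to $N(0,\Sigma)$. Since $a$ is bounded, the Lindeberg theorem gives the same limit for the first, conditionally on $(U,X)$ and almost surely. Averaging over $U$ given $X$ proves Statement 2. ∎

### A.6 Proof of Proposition 1

Let $j(U)$ indicate which of $2^m$ equal intervals contains $U$, and take $C_1=(A_0(U_1),j(U_1))$. Then $\mathrm{KL}(\lambda\|Q)$ is at most the divergence of the attribute distribution from $Q_A$ plus $\max_{j\le2^m}\log(1/Q_{\mathbb N}(j))$, which is finite.

Let $p_0$ be the true conditional flow density, and let $p_m$ be its average over the corresponding squares in $(u,u')$. By martingale convergence, $p_m\to p_0$ almost everywhere. For $\delta\in(0,1)$, bounded convergence gives

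$$
\lim_m\mathbb E\,\mathrm{KL}\big(p_0\,\|\,(1-\delta)p_m+\delta\big)\le-\log(1-\delta).
$$

Choose $\delta$ and $m$ to make this expected divergence less than $\varepsilon/4$. On each of the finitely many squares, $\log((1-\delta)p_m+\delta)$ is a $\nu^2$-almost everywhere limit of uniformly bounded continuous functions of the flows. On diagonal squares these can be taken symmetric. So some continuous $\eta_{jj'}$ achieve expected divergence below $\varepsilon/2$ with intercept zero.

Moving these functions and the intercept by less than $\varepsilon/8$ in supremum norm changes each log density by at most $\varepsilon/2$. That neighborhood has positive prior probability. ∎

### A.7 Proof of Proposition 2

In this proof, constants depend only on $P$. Use the coupling (4), and define

$$
e_{\mathbf k}=f(X_{\mathbf k})-\mathbb E[f(X_{\mathbf k})\mid h,C],\qquad
S_A=n^{2-P}\sum_{\mathbf k\supseteq A}e_{\mathbf k},\qquad
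\Delta=\sum_{\mathbf k}W_{k_1}\cdots W_{k_P}e_{\mathbf k}.
$$

Tuples with a repeated index have total weight at most $\binom P2Z$. The argument for (5) therefore gives $|\mathbb P_n^*f-\mathbb P_Xf-\Delta|\le PR+\binom P2Z$. The products $\prod_{k\in A}\xi_k$ are orthonormal, so as in (7),

$$
\mathbb E[\Delta^2\mid h,C,X]\le n^{-4}\sum_{|A|\le P}S_A^2.
$$

Since $|S_A|\lesssim n^{2-|A|}$, the sets with $|A|\ge2$ contribute $O(n^{-2})$.

Changing one shock $D_A$ changes the tilting exponent by $O(n^{2-|A|}|\tau|)$ in the first enlargement. In the second, it changes the exponent by

$$
O\Big(n^{2-|A|}\Big(\sum_{k\in A}|\tau_k|+\frac1n\sum_k|\tau_k|\Big)\Big).
$$

Summed over $A$ with $2\le|A|\le P$, the squares of these bounds are $O(n^2\tau^2)$ and $O(n\sum_k\tau_k^2)$.

A function $G$ of independent variables with bounded differences $b_i$ satisfies $\log\mathbb Ee^{G-\mathbb EG}\le\sum_ib_i^2/8$ (McDiarmid, 1989). For some constant $K$, the two likelihood ratios are thus at least $\exp(\tau S_\emptyset-Kn^2\tau^2)$ and $\prod_k\exp(\tau_kS_{\{k\}}-Kn\tau_k^2)$. Gaussian integration and Jensen's inequality, as in (8), give

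$$
\mathbb E[S_\emptyset^2\mid X]\lesssim n^2(1+\log^+B_{\rm int}),\qquad
\mathbb E\Big[\sum_kS_{\{k\}}^2\Bigm|X\Big]\lesssim n^2+n\log^+B_{\rm unit}.
$$

Substituting these into the bound for $\Delta$ proves the result. ∎

### A.8 Proof of Theorem 4

Given $C$, the link probabilities among the sampled atoms and the data are independent of $\mathbb P_C$. Sections A.1 and A.3 therefore apply with these probabilities in place of $\kappa$. Below, $\mathbb E$ averages over $U$, the data and the posterior.

**Notation and basic bounds.** Let $z$ be the partition of the units induced by ties in $C$, with $K_z$ clusters. A *cell* $b$ is the set of all unordered pairs between two given clusters, or within one, provided it is nonempty. The number $I_z$ of cells satisfies $K_z^2/4\le I_z\le K_z^2$. Cell $b$ has $N_b$ pairs and $Y_b$ links. The marginal likelihood of $z$ is

$$
m_z=\prod_b\Big[(N_b+1)\binom{N_b}{Y_b}\Big]^{-1}.
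$$

Let $m$ be its prior average over $z$, and let $p_q$ be the likelihood under an array $q$ of link probabilities. Then

$$
n^{-2I_z}\max_qp_q\le m_z\le\max_qp_q,\tag{13}
$$

where the maxima are over arrays that are constant on cells.

There are at most $n^n$ partitions, each with prior probability at least $(\min(\alpha,1)/(\alpha+n))^n$. Consequently, if $\mathbb Ee^{G_z}\le1$ for each fixed $z$, then

$$
\mathbb E\max_zG_z\le n\log n,\qquad\Pr\big(\max_zG_z>2n\log n\big)\le n^{-n}.\tag{14}
$$

Given $(z,X)$, the link probabilities of the cells are independent $\mathrm{Beta}(Y_b+1,N_b-Y_b+1)$ variables. Hence

$$
\mathbb E[S\mid z,X]=-\beta_z,\qquad\beta_z:=\sum_b\frac{N_b-2Y_b}{N_b+2},\qquad\operatorname{Var}(S\mid z,X)\le n^2.\tag{15}
$$

Let $J_0=\lceil(n^2/\log n)^{1/(2+2s)}\rceil$. Then $J_0^2\log n\asymp n^2J_0^{-2s}$, and $J_0^2\gg n\log n$ because $s<1$. Let $\bar w$ be the step function that agrees with $w$ at the centers of a $J_0\times J_0$ grid. I identify $w$ and $\bar w$ with their arrays of values at $(U_k,U_\ell)$. Applying (13) to the grid partition gives

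$$
\log m\ge\log p_{\bar w}-O(n^2J_0^{-2s}).\tag{16}
$$

Bernoulli divergences satisfy $2(p-q)^2\le\mathrm{KL}(p\|q)\le(p-q)^2/(q(1-q))$, and $|w-\bar w|\le2J_0^{-s}$. By convexity of the divergence,

$$
\rho_n\le\mathbb E\log(p_w/m)\lesssim n^2J_0^{-2s}\lesssim n^2r_n\log n.\tag{17}
$$

**Statement 2.** Given an intercept in $[-1,1]$, the tilted link probabilities are independent with densities at least $e^{-1}$ on $(0,1)$. Adding the intercept thus lowers $\log m_z$ by at most $I_z+1$, so (16) and (17) still hold. Now apply (3) with $L=1$.

**Statement 1: upper bound.** Fix $z$ and $U$. In each cell, $Y_b/N_b$ has mean $1/2$ under $m_z$ and mean at most $1/3$ under $p_w$. The two distributions of the cell are therefore at total variation distance at least $1/6$. Their Hellinger affinity is at most $\sqrt{1-1/36}\le e^{-1/72}$. So (14) applies to

$$
G_z=\tfrac12\log(m_z/p_w)+I_z/72.
$$

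The posterior mean of $\log(m_z/m)$ is the divergence of the posterior of $z$ from its prior, and so is nonnegative. With (17), it follows that

$$
\mathbb EI_z/72\le n\log n+\tfrac12\mathbb E\log(p_w/m)\lesssim n^2r_n\log n.
$$

By (15), $\mathbb E|S|\le\mathbb EI_z+n$. By (8) and (10), $\mathbb E(\sum_kS_k^2)^{1/2}\le(2n\rho_n+n^2)^{1/2}\le n+\rho_n$. Equations (5) and (7) now give

$$
\mathbb E\mathcal W_1\lesssim n^{-2}(n+\mathbb EI_z+\rho_n)\lesssim r_n\log n.
$$

**Statement 1: a difficult kernel.** For a small constant $\epsilon$ chosen below, let $J$ be the power of two in $(\epsilon J_0/2,\epsilon J_0]$. Let $H$ be the symmetric $J\times J$ Sylvester–Hadamard matrix, which has entries $\pm1$ and operator norm $\sqrt J$. Put $\varphi(t)=\max\{0,\min(t,1-t)\}$, $\varphi_i(u)=\varphi(Ju-i+1)$, $\delta=J^{-s}/4$ and

$$
w(u,v)=\tfrac14+\delta\sum_{i,j=1}^JH_{ij}\varphi_i(u)\varphi_j(v).
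$$

Then $|w-1/4|\le\delta/4$ and $|w(u,v)-w(u',v)|\le\delta\min(1,J|u-u'|)$, so $w\in\mathcal H_s$. Also $\iint(w-1/4)^2=\delta^2/144$.

The variable $\log(p_{\bar w}/p_{1/4})$ has mean at least $\binom n2(\delta^2/72-O(J_0^{-2s}))$. It is a sum over pairs of terms that are $O(\delta)$, are independent given $U$, and have conditional means $O(\delta^2)$. Its variance is therefore $O(n^2\delta^2+n^3\delta^4)=o(n^4\delta^4)$.

Since $J_0^{-2s}\le16\epsilon^{2s}\delta^2$, we can use (16) and Chebyshev's inequality to fix $\epsilon$ so that

$$
\log(m/p_{1/4})\ge n^2\delta^2/200
$$

with probability tending to one. On this event, the partitions that violate

$$
\log(m_z/p_{1/4})\ge n^2\delta^2/400\tag{18}
$$

have total posterior probability at most $\exp(-n^2\delta^2/400)$, which tends to zero.

**Statement 1: the posterior uses many clusters.** By (13) and the upper bound on Bernoulli divergences, $\log(m_z/p_{1/4})\le11(T_z+T_z')$, where

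$$
T_z=\sum_b\frac1{N_b}\Big(\sum_{\{k,\ell\}\in b}(w_{k\ell}-\tfrac14)\Big)^2,\qquad
T_z'=\sum_b\frac1{N_b}\Big(\sum_{\{k,\ell\}\in b}(X_{k\ell}-w_{k\ell})\Big)^2.
$$

Given $U$, the summands of $T_z'$ are squares of independent sub-Gaussian variables with variance proxy $1/4$. The exponential of each summand has mean at most $\sqrt2$. By (14), with probability tending to one, $T_z'\le K_z^2+2n\log n$ for all $z$.

To bound $T_z$, let $\Gamma$ be the matrix with zero diagonal and off-diagonal entries $w_{k\ell}-1/4$. It is $\delta\Phi H\Phi'$ with the diagonal removed, where $\Phi_{ki}=\varphi_i(U_k)$. The columns of $\Phi$ have disjoint supports. By Chernoff's bound, with probability at least $1-Je^{-n/(3J)}\to1$, each of the $J$ intervals contains at most $2n/J$ of the $U_k$. On that event,

$$
\|\Gamma\|_{\rm op}\le\frac{\delta n}{2\sqrt J}+\frac\delta4\le\frac{\delta n}{\sqrt J}.
$$

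Let $\Pi_z$ be the orthogonal projection on vectors that are constant within clusters. It has rank $K_z$. A cluster of size $n_i\ge2$ contains at least $n_i^2/4$ pairs, so comparing cell by cell gives

$$
T_z\le\|\Pi_z\Gamma\Pi_z\|_F^2\le K_zn^2\delta^2/J.
$$

Every partition that satisfies (18) therefore obeys

$$
n^2\delta^2/4400\le n^2\delta^2K_z/J+K_z^2+2n\log n.
$$

Because $n^2\delta^2\gg J^2\gg n\log n$, this forces $K_z\gtrsim J$. So a posterior draw has $I_z\gtrsim J^2$ with probability tending to one.

**Statement 1: the resulting bias.** For fixed $z$ and $U$, the summands of $\beta_z$ are independent, lie in $[-1,1]$, and have means at least $1/9$. By Hoeffding's lemma, (14) applies to $G_z=I_z/162-\beta_z/9$. For a posterior draw, it follows that $\mathbb E\beta_z\gtrsim J^2$, and that $\beta_z\gtrsim J^2$ with probability tending to one.

Since $\mathbb EW_kW_\ell=1/(n(n+1))$ for $k\ne\ell$, equations (5) and (15) give

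$$
\mathbb E\mathcal W_1\ge\mathbb E(\theta-\hat\theta^*)\ge\frac{2\,\mathbb E\beta_z}{n(n+1)}-\frac{2\alpha+3}n\gtrsim\frac{J^2}{n^2}\gtrsim\frac{r_n}{\log n}.
$$

Finally, the last two terms in (6) are $O_p(n^{3/2})$ because $|S_k|\le n$. By (15), $S=-\beta_z+O_p(n)$. The derivation of (12) gives $\hat\theta^*-\theta_0=O_p(n^{-1/2})$ uniformly in $w$. Hence

$$
\theta-\theta_0=\frac{2\beta_z}{(\sum_kV_k)^2}+O_p(n^{-1/2}).
$$

If $s<1/3$, then $J^2/n^2\gg n^{-1/2}$, so the posterior probability of $\{\theta\le\theta_0\}$ tends to zero in probability. Equal-tailed credible intervals then miss $\theta_0$ with probability tending to one. ∎
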